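\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\SeCIG}{\mathrm{SeCIG}}
\newcommand{\SC}{\mathcal{SC}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand*\ub[1]{\overline{#1}}
\newcommand*\lb[1]{\underline{#1}}

\begin{document}

\title{On the stability of the interval Shapley value\\ in selection convex games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The interval Shapley value with Moore's subtraction gives each player the
range of her Shapley value over all selections of an interval game. We ask
whether payoffs chosen independently from these ranges are stable, assuming
that all selections are convex.

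We show that, in such games on $n$ players, a proper coalition of size $s$ is
never able to block if and only if $s(s-1)\le(n-s)(n-1)$. The threshold for
$s/n$ thus tends to $(\sqrt5-1)/2$, and no linear rule selecting core points
of convex games has a better one.

If the payoffs add up to a possible worth of the grand coalition, then no
coalition falls short of its lowest worth by more than $0.1407\ldots$ times
the length of the grand coalition's interval. This constant is optimal. In
particular, these payoffs lie in the selection core whenever the worth of the
grand coalition is known exactly.
\end{abstract}

\section{Introduction}

If the worth of each coalition is only known to lie in an interval, it is
natural to promise each player a range of payoffs. The ranges are computed for
one player at a time, but the payoffs are eventually paid together, and a
coalition may then find that it would be better off alone.

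Cooperative interval games go back to work on bankruptcy problems
\cite{bank}. Two versions of the Shapley value are relevant here. The first
subtracts intervals endpoint by endpoint, and Alparslan G\"{o}k, Branzei and
Tijs \cite{convex} showed that it lies in the interval core of a convex
interval game. The second, denoted by $\Phi^*$, uses Moore's subtraction and is
due to Han, Sun and Xu \cite{han}. Bok \cite{bok} observed that $\Phi^*_i$ is
exactly the range of the Shapley value of player $i$ over all selections, that
is, over all classical games consistent with the intervals. We call the product
of these ranges the \emph{Shapley box}.

We work with selection convex games, which were introduced by Bok and
Hlad\'{i}k \cite{bh}. Every selection of such a game is convex, so its Shapley
value lies in its core \cite{shapley71}. However, a typical point of the box
is not the Shapley value of any selection, since each player may take her
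payoff from a different one. This leads to our question.

\begin{quote}
\emph{Which coalitions can block a point of the Shapley box of a selection
convex game, and by how much?}
\end{quote}

The closest earlier statement is Theorem 10 of \cite{bok}, which asserts that
the whole box lies in the selection core. Its proof covers only the Shapley
values of selections, and the assertion does not hold in general. One reason
is that the box contains vectors with a wrong total. Example \ref{ex:four}
shows that the assertion also fails for \emph{feasible} vectors, whose total is
a possible worth of the grand coalition.

Other related work pursues different questions. Procedures turning an interval
allocation into a payoff vector are proposed in \cite{handle}. Shapley values
of games with fuzzy worths are axiomatized in \cite{gallardo,mallozzi}. The
effect of errors in the worths on the Shapley value is bounded in \cite{yan},
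and strict convexity is used in \cite{tran} to learn a core point from noisy
data. We are not aware of an earlier answer to the question above.

\paragraph{Our results.} All results below concern selection convex games on
$n$ players.
\begin{itemize}[topsep=2pt]
\item Section \ref{sec:ineq} gives a sharp lower bound on what a coalition
receives in the box (Theorem \ref{thm:main}). The other theorems are derived
from it.
\item Section \ref{sec:block} answers the question. A proper coalition of size
$s$ can block in some game exactly when $s(s-1)>(n-s)(n-1)$, which means
roughly $s>0.618\,n$. For feasible vectors we find the exact worst shortfall,
for all $n$ and $s$, in units of the length of the grand coalition's interval.
There is no shortfall if that length is zero or if the game is size monotonic.
We also show that no linear rule selecting core points of convex games
improves the threshold for the whole box.
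\item Section \ref{sec:repair} deals with restoring efficiency. If the worth of
the grand coalition is known exactly, we characterize the fixed weights with
which a surplus or deficit can be shared so that the outcome is always stable.
We also prove that the inclusion asserted in \cite{bok} does hold for the
improved Shapley-like value of \cite{han}.
\end{itemize}

\section{Preliminaries}

\subsection{Classical cooperative games}

Let $N=\{1,\ldots,n\}$ with $n\ge2$. A \emph{game} is a function
$v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and $G^N$ is the space of all games.
A coalition $S$ is \emph{proper} if $\emptyset\ne S\subsetneq N$. We abbreviate
$\sum_{i\in S}x_i$ to $x(S)$ and $T\cup\{i\}$ to $T\cup i$.

\begin{definition}\emph{(Core)}
The core $C(v)$ consists of the vectors $x\in\mathbb R^N$ with $x(N)=v(N)$ and
$x(S)\ge v(S)$ for all $S\subseteq N$.
\end{definition}

\begin{definition}\emph{(Convex game)}
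A game $v$ is convex if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all
$S,T\subseteq N$.
\end{definition}

It is well known that $v$ is convex if and only if
$$\Delta_{ij}v(T)\coloneqq v(T\cup i\cup j)-v(T\cup i)-v(T\cup j)+v(T)\ge0$$
for all $T$ and all distinct $i,j\notin T$.

\begin{definition}\emph{(Shapley value \cite{shapley53})}
Order the players uniformly at random, and let $P_i$ be the set of predecessors
of $i$. The Shapley value is given by $\phi_i(v)\coloneqq\E[v(P_i\cup i)-v(P_i)]$.
\end{definition}

\subsection{Cooperative interval games}

\begin{definition}\emph{(Interval game, selection)}
An interval game $w$ assigns a closed interval $w(S)=[\lb w(S),\ub w(S)]$ to
each coalition, with $w(\emptyset)=[0,0]$. A game $v$ is a selection of $w$,
written $v\in\Sel(w)$, if $v(S)\in w(S)$ for all $S$.
\end{definition}

The \emph{length game} of $w$ is $|w|\coloneqq\ub w-\lb w$. We also use the
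\emph{midpoint game} $c\coloneqq(\lb w+\ub w)/2$ and the \emph{radius game}
$r\coloneqq|w|/2$. The game $w$ is \emph{size monotonic} if $|w|(T)\le|w|(S)$
whenever $T\subseteq S$.

\begin{definition}\emph{(Selection core)}
The selection core $\SC(w)$ is the union of the cores of all selections of $w$.
\end{definition}

A proper coalition $S$ \emph{blocks} $x$ if $x(S)<\lb w(S)$, and $x$ is
\emph{feasible} if $x(N)\in w(N)$. Clearly, $x\in\SC(w)$ if and only if $x$ is
feasible and no proper coalition blocks it.

\begin{definition}\emph{(Selection convex game \cite{bh})}
An interval game is selection convex if each of its selections is convex. These
games form the class $\SeCIG^N$.
\end{definition}

We need a local form of the characterizations in \cite[Theorem 4]{bh} and
\cite[Theorem 3]{bok}.

\begin{lemma}\label{lem:local}
An interval game is selection convex if and only if, for all $T$ and all
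distinct $i,j\notin T$,
\begin{equation}\label{eq:local}
\Delta_{ij}c(T)\ge r(T)+r(T\cup i)+r(T\cup j)+r(T\cup i\cup j).
\end{equation}
\end{lemma}
\begin{proof}
The four coalitions are distinct, so the minimum of $\Delta_{ij}v(T)$ over all
selections $v$ is the left-hand side minus the right-hand side. \qed
\end{proof}

\subsection{The Shapley box}

Moore's subtraction of intervals is
$X\ominus Y\coloneqq[\lb X-\ub Y,\ub X-\lb Y]$.

\begin{definition}\emph{(Interval Shapley value \cite{han})}
For an interval game $w$, put
$$\Phi^*_i(w)\coloneqq\sum_{T\subseteq N\setminus\{i\}}
\frac{|T|!\,(n-|T|-1)!}{n!}\,\big(w(T\cup i)\ominus w(T)\big).$$
\end{definition}

The endpoints of this interval are $\lb\Phi_i=\phi_i(c)-\rho_i$ and
$\ub\Phi_i=\phi_i(c)+\rho_i$, where
$$\rho_i\coloneqq\E[r(P_i\cup i)+r(P_i)].$$
Each coalition occurs once in the sum, and so
$\Phi^*_i(w)=\{\phi_i(v): v\in\Sel(w)\}$, as noted in \cite[Theorem 8]{bok}.
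For a vector of intervals, $\gen$ denotes their Cartesian product.

\begin{definition}\emph{(Shapley box)}
The Shapley box of $w$ is $\B(w)\coloneqq\gen(\Phi^*(w))$. The set of its
feasible vectors is denoted by $\F(w)$.
\end{definition}

The set $\F(w)$ can be much larger than $\phi(\Sel(w))$. If just one proper
coalition has an uncertain worth and $w(N)$ is a point, then the former has
dimension $n-1$ while the latter is a segment.

\subsection{Notation}

Given a proper coalition $S$, we write $s\coloneqq|S|$, $m\coloneqq n-s$, and
$$h_a\coloneqq\binom sa\Big/\binom na,\qquad
g_b\coloneqq\binom mb\Big/\binom nb.$$
In a random order, $h_a$ is the probability that the first $a$ players are in
$S$, and $g_b$ is the probability that the last $b$ players are outside $S$.
Both sequences are nonincreasing, with $h_1=s/n$ and $g_1=m/n$.

For $1\le a<s$, let $L_a$ be the average of $|w|(T)$ over all $T\subseteq S$
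with $|T|=a$. For $1\le b<m$, let $M_b$ be the average of $|w|(T)$ over all
$T\supseteq S$ with $|T|=n-b$. Finally, put
$$\hat w(S)\coloneqq\ub w(S)-|w|(S)\Big/\binom ns .$$
Note that $c(S)\le\hat w(S)\le\ub w(S)$. Thus $x(S)\ge\hat w(S)$ says more than
that $S$ does not block $x$: the coalition gets nearly its best possible worth.

\section{The main inequality}\label{sec:ineq}

There are two obvious lower bounds on what a coalition $S$ receives:
$$Q_1\coloneqq\sum_{i\in S}\lb\Phi_i,\qquad
Q_0\coloneqq\lb w(N)-\sum_{j\notin S}\ub\Phi_j .$$
For $\lambda\in[0,1]$, put $Q_\lambda\coloneqq\lambda Q_1+(1-\lambda)Q_0$.
Every $x\in\B(w)$ satisfies $x(S)\ge Q_1$, and every $x\in\F(w)$ satisfies
$x(S)\ge Q_\lambda$ for all $\lambda\in[0,1]$.

Uncertainty widens the box, but by Lemma \ref{lem:local} it also forces the
midpoint game to be strictly convex around each uncertain coalition. The next
theorem weighs one effect against the other. Its proof is a quantitative
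version of Shapley's telescoping argument for marginal vectors
\cite{shapley71}.

\begin{theorem}\label{thm:main}
Let $w\in\SeCIG^N$, let $S$ be a proper coalition, and let $\lambda\in[0,1]$.
Then
\begin{equation}\label{eq:main}
\begin{split}
Q_\lambda\ \ge\ \hat w(S)&-(1-\lambda)\frac mn\,|w|(N)
+\sum_{a=1}^{s-1}\big(1-h_a-\lambda h_{a+1}\big)L_a\\
&+\sum_{b=1}^{m-1}\big(1-g_b-(1-\lambda)g_{b+1}\big)M_b .
\end{split}
\end{equation}
Moreover, for any prescribed nonnegative values of $L_a$, $M_b$, $|w|(S)$ and
$|w|(N)$, there is a selection convex game with these values for which
\eqref{eq:main} is an equality for every $\lambda$.
\end{theorem}

\begin{proof}
\emph{Step 1: the grid.} The \emph{type} of a coalition $T$ is the point
$(|T\cap S|,|T\setminus S|)$ of the grid
$\{0,\ldots,s\}\times\{0,\ldots,m\}$. Let $c(a,b)$ and $r(a,b)$ be the averages
of $c$ and $r$ over the coalitions of type $(a,b)$. For $1\le a\le s$ and
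$1\le b\le m$, the \emph{cell} $(a,b)$ is the unit square with upper right
corner $(a,b)$. Put
\begin{align*}
D(a,b)&\coloneqq c(a,b)-c(a-1,b)-c(a,b-1)+c(a-1,b-1),\\
R(a,b)&\coloneqq r(a,b)+r(a-1,b)+r(a,b-1)+r(a-1,b-1).
\end{align*}
Average \eqref{eq:local} over all $T$ of type $(a-1,b-1)$, all
$i\in S\setminus T$, and all $j\notin S\cup T$. Each of the four coalitions is
uniformly distributed within its type, and hence
\begin{equation}\label{eq:cell}
D(a,b)\ge R(a,b).
\end{equation}

\emph{Step 2: the random path.} A random order of the players determines a
lattice path from $(0,0)$ to $(s,m)$, with a horizontal step for each member of
$S$ and a vertical step for each other player. Given the path, every initial
segment of the order is uniformly distributed within its type.

Let $\beta_a$ be the height of the $a$th horizontal step. We say that the cell
$(a,b)$ lies \emph{below} the path if $b\le\beta_a$. Telescoping in each column
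of cells, and then along the bottom of the grid, gives
\begin{equation}\label{eq:tele}
\sum_{i\in S}\phi_i(c)=\E\sum_{a=1}^s\big(c(a,\beta_a)-c(a-1,\beta_a)\big)
=c(S)+\E\sum_{a=1}^s\sum_{b=1}^{\beta_a}D(a,b).
\end{equation}

For a grid point $z$, let $k(z)$ be the number of cells below the path that
have $z$ as a corner. Let $H(z)$ and $V(z)$ be the numbers of horizontal and
vertical steps of the path that have $z$ as an endpoint. The sum of $R$ over
the cells below the path is $\sum_z k(z)r(z)$, and the definition of $\rho$
gives
$$\rho(S)=\E\sum_zH(z)r(z),\qquad\rho(N\setminus S)=\E\sum_zV(z)r(z).$$
Since the Shapley value is efficient,
\begin{equation}\label{eq:Q}
Q_\lambda=\sum_{i\in S}\phi_i(c)-\lambda\rho(S)
-(1-\lambda)\rho(N\setminus S)-(1-\lambda)r(N).
\end{equation}
Put $\kappa(z)\coloneqq\E[k(z)-\lambda H(z)-(1-\lambda)V(z)]$. Combining
\eqref{eq:cell}, \eqref{eq:tele} and \eqref{eq:Q}, we obtain
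\begin{equation}\label{eq:kappa}
Q_\lambda\ge c(S)-(1-\lambda)r(N)+\sum_z\kappa(z)r(z).
\end{equation}

\emph{Step 3: the coefficients.} As $r(0,0)=0$, there are five cases to
consider.
\begin{itemize}[topsep=2pt]
\item Let $z=(a,b)$ with $a<s$ and $b>0$. Each horizontal step at $z$ is the
top side of a cell below the path, and different steps give different cells.
So $k(z)\ge H(z)$. Likewise, each vertical step at $z$ is the left side of a
cell below the path, so $k(z)\ge V(z)$. Hence $\kappa(z)\ge0$.

\item Let $z=(a,0)$ with $0<a<s$, so that $r(z)=L_a/2$. The path visits $(a,0)$
with probability $h_a$, and the cell $(a,1)$ lies below the path exactly when
it does not. The cells with corner $z$ are $(a,1)$ and $(a+1,1)$. Therefore
$$\E k=2-h_a-h_{a+1},\qquad\E H=h_a+h_{a+1},\qquad\E V=h_a-h_{a+1},$$
and $\kappa(z)=2(1-h_a-\lambda h_{a+1})$.

\item Let $z=(s,0)$. Here $\E k=1-h_s$ and $\E H=\E V=h_s$. Thus
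$\kappa(z)=1-2h_s$, and $c(S)+\kappa(z)r(S)=\hat w(S)$.

\item Let $z=(s,m-b)$ with $0<b<m$, so that $r(z)=M_b/2$. The path visits $z$
with probability $g_b$, and the cell $(s,m-b+1)$ lies below the path exactly
when it does not. The other cell with corner $z$ is $(s,m-b)$. Therefore
$$\E k=2-g_b-g_{b+1},\qquad\E H=g_b-g_{b+1},\qquad\E V=g_b+g_{b+1},$$
and $\kappa(z)=2(1-g_b-(1-\lambda)g_{b+1})$.

\item Let $z=(s,m)$. Here $\E k=\E H=s/n$ and $\E V=m/n$. The total coefficient
of $r(N)$ in \eqref{eq:kappa} is $\kappa(z)-(1-\lambda)=-2(1-\lambda)m/n$.
\end{itemize}
We drop the nonnegative terms of the first case from \eqref{eq:kappa} and
arrive at \eqref{eq:main}.

\emph{Step 4: equality.} Given the prescribed values, define $r$ on the grid by
$$r(a,0)=\tfrac12L_a,\quad r(s,0)=\tfrac12|w|(S),\quad
r(s,m-b)=\tfrac12M_b,\quad r(s,m)=\tfrac12|w|(N)$$
for $0<a<s$ and $0<b<m$, and by $r=0$ elsewhere. This determines $R$. For a
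constant $K$, let
$$c(a,b)\coloneqq K\binom a2+K\binom b2+\sum_{a'=1}^a\sum_{b'=1}^bR(a',b').$$
Assign to each coalition of type $z$ the interval $[c(z)-r(z),c(z)+r(z)]$.

We have $D=R$ in every cell, so \eqref{eq:local} is an equality if exactly one
of $i,j$ is in $S$. Otherwise $\Delta_{ij}c(T)$ equals $K$ plus a number
independent of $K$, so \eqref{eq:local} holds once $K$ is large enough. The
game is then selection convex. Finally, \eqref{eq:kappa} is an equality because
$D=R$, and the terms dropped in Step 3 are zero. \qed
\end{proof}

\begin{note}
The term $\hat w(S)$ cannot be improved even for Shapley values of selections.
Take the extremal game in which $S$ is the only uncertain coalition. Then the
Shapley value of $\lb w$ gives $S$ exactly $Q_1=\hat w(S)$.
\end{note}

\section{Blocking coalitions}\label{sec:block}

\begin{definition}\emph{(Small and large coalitions)}
A proper coalition of size $s$ is small if $s(s-1)\le(n-s)(n-1)$, and large
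otherwise. We set $\theta(n,s)\coloneqq0$ in the first case, and in the second
$$\theta(n,s)\coloneqq\frac{n-s}n\left(1-\frac{(n-s)(n-1)}{s(s-1)}\right)>0.$$
\end{definition}

Equivalently, $S$ is small if and only if $h_1+h_2\le1$.

\subsection{Positive results}

\begin{theorem}\label{thm:pos}
Let $w\in\SeCIG^N$ and let $S$ be a proper coalition.
\begin{enumerate}[topsep=2pt]
\item If $S$ is small, then $x(S)\ge\hat w(S)$ for every $x\in\B(w)$.
\item For every $x\in\F(w)$, we have $x(S)\ge\hat w(S)-\theta(n,s)\,|w|(N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S$ be small, and use \eqref{eq:main} with $\lambda=1$. The coefficients
$1-h_a-h_{a+1}\ge1-h_1-h_2$ and $1-g_b$ are nonnegative, so
$Q_1\ge\hat w(S)$. This proves both claims for small coalitions.

Let $S$ be large, and take
\begin{equation}\label{eq:lambda}
\lambda\coloneqq\frac{1-h_1}{h_2}=\frac{(n-s)(n-1)}{s(s-1)}\in(0,1).
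\end{equation}
Then $1-h_a-\lambda h_{a+1}\ge1-h_1-\lambda h_2=0$. Also $2h_1\ge h_1+h_2>1$,
so $g_b\le g_1=1-h_1<1/2$ for all $b\ge1$. Both sums in \eqref{eq:main} are
therefore nonnegative. Since $(1-\lambda)m/n=\theta(n,s)$ and
$x(S)\ge Q_\lambda$, the claim follows. \qed
\end{proof}

\begin{theorem}\label{thm:classes}
Let $w\in\SeCIG^N$, and suppose that at least one of the following holds:
\begin{enumerate}[topsep=2pt]
\item $|w|(N)=0$,
\item $n\le3$,
\item $w$ is size monotonic.
\end{enumerate}
Then $x(S)\ge\hat w(S)$ for every $x\in\F(w)$ and every proper $S$. In
particular, $\F(w)\subseteq\SC(w)$. In the last two cases, the inequality holds
for every $x\in\B(w)$.
\end{theorem}
\begin{proof}
The first two cases follow from Theorem \ref{thm:pos}, because all proper
coalitions are small for $n\le3$.

Suppose that $w$ is size monotonic. The number $L_a$ is the expected length of
$w$ at the $a$-element set of a random maximal chain of subsets of $S$. Hence
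$0\le L_1\le\cdots\le L_{s-1}$. As $n\ge s+1$, we have
$h_a\le\binom sa/\binom{s+1}a=1-a/(s+1)$. It follows that
$$\sum_{a=1}^{s-1}(1-h_a-h_{a+1})L_a\ge\sum_{a=1}^{s-1}\frac{2a-s}{s+1}L_a
=\sum_{s/2<a<s}\frac{2a-s}{s+1}(L_a-L_{s-a})\ge0.$$
Now \eqref{eq:main} with $\lambda=1$ gives $Q_1\ge\hat w(S)$. \qed
\end{proof}

The first case suggests what to do when the worth $t$ of the grand coalition is
revealed. Replacing $w(N)$ by $[t,t]$ preserves selection convexity. If the
ranges are recomputed for this game, then every division of $t$ that respects
them is stable.

Theorem \ref{thm:classes} uses more than the stability of the Shapley value in
each selection, as the next example shows.

\begin{example}
Let $n=4$. Give each coalition the exact worth $10$ times the number of the
pairs $\{1,3\}$ and $\{2,4\}$ that it contains, except that
$w(\{1,2\})=[-12,12]$. This game is not selection convex. The selection with
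$v(\{1,2\})=12\tau$ has the Shapley value $(5+\tau,5+\tau,5-\tau,5-\tau)$,
which lies in its core for every $\tau\in[-1,1]$. Nevertheless,
$\B(w)=[4,6]^4$ contains the feasible vector $(4,6,4,6)$, which is blocked by
$\{1,3\}$.
\end{example}

\subsection{Negative results}

\begin{theorem}\label{thm:neg}
For every large coalition $S$, there are $w\in\SeCIG^N$ with $|w|(N)=1$ and
$x\in\F(w)$ such that
$$x(S)=Q_1=\lb w(S)-\theta(n,s).$$
\end{theorem}
\begin{proof}
Let $\lambda$ be as in \eqref{eq:lambda}. Take the extremal game of Theorem
\ref{thm:main} with $L_1=\lambda$, $|w|(N)=1$, and all other prescribed values
zero. Then $\hat w(S)=\lb w(S)$. Using $\lambda h_2=1-h_1=m/n$, we get
\begin{align*}
Q_1&=\lb w(S)+(1-h_1-h_2)\lambda=\lb w(S)-(1-\lambda)\tfrac mn,\\
Q_0&=\lb w(S)-\tfrac mn+(1-h_1)\lambda=\lb w(S)-(1-\lambda)\tfrac mn.
\end{align*}
Let $x_i\coloneqq\lb\Phi_i$ for $i\in S$ and $x_j\coloneqq\ub\Phi_j$ for
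$j\notin S$. Then $x(S)=Q_1$ and $x(N)=Q_1+\lb w(N)-Q_0=\lb w(N)$, so $x$ is
feasible. \qed
\end{proof}

\begin{example}\label{ex:four}
Let $n=4$ and $S=\{1,2,3\}$, and define $w(T)$ by the following table.
$$\begin{array}{c|cccc}
\ |T\cap S|\ &\quad0\quad&\quad1\quad&\quad2\quad&\quad3\quad\\\hline
4\notin T&0&[0,2]&4&8\\
4\in T&0&2&6&[10,14]
\end{array}$$
Up to symmetry, there are seven inequalities \eqref{eq:local}, and all of them
hold. We have $\Phi^*_i(w)=[5/2,13/3]$ for $i\in S$ and $\Phi^*_4(w)=[1,5/2]$.
The equal division of $10\in w(N)$ thus lies in $\F(w)$, but it gives $S$ only
$15/2<8$. The shortfall is $|w|(N)/8$, in agreement with $\theta(4,3)=1/8$.
\end{example}

Together, Theorems \ref{thm:pos} and \ref{thm:neg} answer our question. We now
describe the answer independently of $n$.

\begin{corollary}\label{cor:golden}
A proper coalition blocks some vector of the Shapley box of some selection
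convex game if and only if it is large. With $\gamma\coloneqq(\sqrt5-1)/2$,
this never happens for $s\le\gamma n$, and it always happens for
$\gamma n+1/3\le s<n$.
\end{corollary}
\begin{proof}
The first claim follows from the two theorems. A coalition is large exactly
when $p(s)\coloneqq s^2+(n-2)s-n(n-1)$ is positive, and $p$ is increasing for
$s\ge0$. From $\gamma^2+\gamma=1$, we get $p(\gamma n)=(1-2\gamma)n<0$ and
$p(\gamma n+1/3)=\frac43(1-\gamma)n-\frac59>0$. \qed
\end{proof}

\begin{corollary}\label{cor:const}
Let $\sigma_0=0.7709\ldots$ be the real root of $\sigma^3+2\sigma-2$, and let
$$\theta^*\coloneqq2\sigma_0^{-1}-\sigma_0^{-2}-\sigma_0=0.1407\ldots$$
Then $x(S)\ge\lb w(S)-\theta^*|w|(N)$ for all $w\in\SeCIG^N$, all $x\in\F(w)$
and all $S$. No smaller constant works for all $n$.
\end{corollary}
\begin{proof}
By Theorems \ref{thm:pos} and \ref{thm:neg}, the best constant is the supremum
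of $\theta(n,s)$. For a large coalition, put $\sigma\coloneqq s/n$. Since
$(n-1)/(s-1)\ge n/s$,
$$\theta(n,s)\le f(\sigma)\coloneqq(1-\sigma)\Big(1-\frac{1-\sigma}{\sigma^2}\Big)
=2\sigma^{-1}-\sigma^{-2}-\sigma.$$
We have $f'(\sigma)=-(\sigma^3+2\sigma-2)/\sigma^3$, so the maximum of $f$ on
$(0,1]$ is $f(\sigma_0)=\theta^*$. As $\sigma_0>\gamma$, we also have
$\theta(n,\lfloor\sigma_0n\rfloor)\to\theta^*$. \qed
\end{proof}

One might hope to move the threshold by using another value, such as a weighted
Shapley value or a different average of marginal vectors. A standard
symmetrization argument shows that this is impossible.

\begin{theorem}\label{thm:linear}
Let $\psi:G^N\to\mathbb R^N$ be a linear map with $\psi(v)\in C(v)$ for every
convex $v$, and put $\Psi_i(w)\coloneqq\{\psi_i(v):v\in\Sel(w)\}$. If $s<n$ and
$s(s-1)>(n-s)(n-1)$, then there is $w\in\SeCIG^N$ in which some coalition of
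size $s$ blocks a vector of $\gen(\Psi(w))$.
\end{theorem}
\begin{proof}
For a permutation $\pi$ of $N$, let $(\pi v)(T)\coloneqq v(\pi^{-1}T)$, and use
the same notation for interval games. Put
$\psi^\pi_i(v)\coloneqq\psi_{\pi(i)}(\pi v)$, and let $\bar\psi$ be the average
of $\psi^\pi$ over all $\pi$.

Consider the unanimity game $u_T$ of a nonempty coalition $T$, which is $1$ on
the supersets of $T$ and $0$ elsewhere. It is convex, so $\bar\psi(u_T)$ lies
in its core. Hence this vector vanishes outside $T$ and sums to one. It is also
constant on $T$, by the symmetry of the average. Thus
$\bar\psi(u_T)=\phi(u_T)$. The unanimity games span $G^N$, so $\bar\psi=\phi$.

Take $S$ of size $s$ and $w$ from Theorem \ref{thm:neg}. The minimum of an
average is at least the average of the minima, and therefore
$$\lb w(S)>\sum_{i\in S}\min_{v\in\Sel(w)}\phi_i(v)
\ge\frac1{n!}\sum_\pi\sum_{i\in S}\min\Psi_{\pi(i)}(\pi w).$$
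For some $\pi$, the inner sum is smaller than $\lb w(S)$. In the selection
convex game $\pi w$, the coalition $\pi S$ then blocks the vector of lower
endpoints of $\Psi(\pi w)$. \qed
\end{proof}

Note that the blocked vector in Theorem \ref{thm:linear} need not be feasible.

\section{Restoring efficiency}\label{sec:repair}

So far, we have either ignored the total payoff or discarded the vectors with a
wrong total. We now look at two ways of correcting it. By \emph{weights} we
mean a nonnegative vector $\alpha\in\mathbb R^N$ with $\alpha(N)=1$.

\begin{lemma}\label{lem:weights}
Let $w\in\SeCIG^N$, and let the weights $\alpha$ satisfy $(n-2)\alpha_i\le1$
for all $i$. For a proper coalition $S$ and
$\lambda\coloneqq\alpha(N\setminus S)$, we have
$$Q_\lambda\ge\hat w(S)-(1-\lambda)\frac mn\,|w|(N).$$
\end{lemma}
\begin{proof}
We check that both sums in \eqref{eq:main} are nonnegative. The first one is
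empty unless $s\ge2$. In that case $n\ge3$, $\lambda\le m/(n-2)$, and
$h_2\le(n-2)/n$ because $s\le n-1$. Hence $\lambda h_2\le m/n=1-h_1$, and all
coefficients $1-h_a-\lambda h_{a+1}$ are nonnegative. In the same way, if
$m\ge2$, then $1-\lambda\le s/(n-2)$ and $g_2\le(n-2)/n$, so that
$(1-\lambda)g_2\le1-g_1$. \qed
\end{proof}

\paragraph{Sharing the difference.} Suppose that the worth of the grand
coalition is known. Each player names any number in her range, and the
resulting surplus or deficit is shared according to fixed weights.

\begin{theorem}\label{thm:share}
For weights $\alpha$, the following are equivalent.
\begin{enumerate}[topsep=2pt]
\item We have $(n-2)\alpha_i\le1$ for every $i\in N$.
\item For every $w\in\SeCIG^N$ with $w(N)=[t,t]$ for some $t$, and every
$x\in\B(w)$, the vector $y\coloneqq x+(t-x(N))\alpha$ lies in $\SC(w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
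We have $y(N)=t$. For a proper $S$ and $\lambda\coloneqq\alpha(N\setminus S)$,
$$y(S)=\lambda x(S)+(1-\lambda)\big(t-x(N\setminus S)\big)\ge Q_\lambda.$$
Equality holds if $x$ takes the lower endpoints on $S$ and the upper endpoints
elsewhere.

$(1)\rightarrow(2)$: Lemma \ref{lem:weights} gives $y(S)\ge\hat w(S)$.

$(2)\rightarrow(1)$: Suppose that $(n-2)\alpha_j>1$, which forces $n\ge4$. Let
$S\coloneqq N\setminus\{j\}$, so that $\lambda=\alpha_j$. Take the extremal
game of Theorem \ref{thm:main} with $L_1=1$ and all other prescribed values
zero. For the vector $x$ just described,
$$y(S)=\lb w(S)+1-h_1-\alpha_jh_2=\lb w(S)+\frac{1-(n-2)\alpha_j}n<\lb w(S),$$
and $S$ blocks $y$. \qed
\end{proof}

In particular, equal sharing always gives a stable outcome. For $n\ge4$, the
difference may be shared equally among any $n-2$ players, but not among fewer.

\paragraph{The improved Shapley-like value.} Han, Sun and Xu \cite{han} shrink
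the ranges proportionally until they add up to $w(N)$. In our notation, their
definition reads as follows.

\begin{definition}\emph{(Improved interval Shapley-like value \cite{han})}
If $|w|$ is not identically zero, put
$$I\Phi^*_i(w)\coloneqq\phi_i(c)+\frac{\rho_i}{\rho(N)}\,[-r(N),r(N)].$$
Otherwise, $I\Phi^*_i(w)$ is the single point $\phi_i(c)$.
\end{definition}

As pointed out in \cite{bok}, these intervals can miss the Shapley values of
some selections. In exchange, they are stable in every selection convex game.

\begin{theorem}\label{thm:improved}
For every $w\in\SeCIG^N$, we have $\gen(I\Phi^*(w))\subseteq\SC(w)$. Moreover,
$x(S)\ge\hat w(S)$ for every $x\in\gen(I\Phi^*(w))$ and every proper $S$.
\end{theorem}
\begin{proof}
If $|w|$ is identically zero, Theorem \ref{thm:classes} applies, so assume that
$\rho(N)>0$. The intervals $I\Phi^*_i(w)$ add up to $w(N)$, and hence $x$ is
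feasible.

Each player comes last with probability $1/n$, so $\rho_i\ge r(N)/n$. Fix a
proper $S$ and put $\sigma\coloneqq s/n$. We can write
$$\rho(S)=\sigma r(N)+A,\qquad\rho(N\setminus S)=(1-\sigma)r(N)+B,$$
with $A,B\ge0$. Lemma \ref{lem:weights} with equal weights gives
$Q_{1-\sigma}\ge\hat w(S)-2\sigma(1-\sigma)r(N)$. By \eqref{eq:Q}, this is the
same as
$$\sum_{i\in S}\phi_i(c)-\sigma r(N)-(1-\sigma)A-\sigma B\ge\hat w(S).$$
On the other hand, $0\le r(N)\le\rho(N)$ implies
$$\frac{\rho(S)}{\rho(N)}\,r(N)
=\sigma r(N)+\frac{r(N)}{\rho(N)}\big((1-\sigma)A-\sigma B\big)
\le\sigma r(N)+(1-\sigma)A.$$
Therefore
$x(S)\ge\sum_{i\in S}\phi_i(c)-r(N)\rho(S)/\rho(N)\ge\hat w(S)$. \qed
\end{proof}

\section{Conclusion and future research}

We studied the stability of payoffs chosen independently from the players'
Shapley ranges. For selection convex games, the picture is as follows.
\begin{itemize}[topsep=2pt]
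\item The proper coalitions that can block are exactly the large ones, and the
threshold is governed by the golden ratio (Corollary \ref{cor:golden}). For the
whole box, no linear core rule does better (Theorem \ref{thm:linear}).
\item For feasible payoffs, the worst shortfall of a coalition of size $s$ is
$\theta(n,s)\,|w|(N)$ (Theorems \ref{thm:pos} and \ref{thm:neg}). It vanishes
if the grand coalition's worth is exact, however uncertain the other worths
are.
\item If that worth is exact, sharing the surplus or deficit equally makes
every point of the box stable (Theorem \ref{thm:share}). The improved
Shapley-like value is stable without this assumption (Theorem
\ref{thm:improved}).
\end{itemize}

Theorem \ref{thm:linear} leaves two questions open. We do not know whether a
nonlinear rule selecting core points of convex games can beat the threshold. We
also do not know whether another linear rule has a smaller worst shortfall on
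the feasible part of its box.

\end{document}
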